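# THE LIMITS OF SECOND ORDER SUFFICIENT CONDITIONS FOR EXTREMUM PROBLEMS IN LOCALLY CONVEX SPACES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Ben-Tal and Zowe gave necessary optimality conditions in topological vector spaces, but sufficient ones only in finite dimensional spaces and in Banach spaces. We study how far the sufficient conditions extend. For $C^3$ problems with finitely many objectives and constraints on a metrizable locally convex space, we find the exact condition under which the first two derivatives force optimality. For data of finite smoothness, such a space admits a sufficient condition of finite order if and only if it has a dominating norm. Among bornological spaces with a continuous norm, the finite dimensional test remains valid in exactly one infinite dimensional space. For barrelled nuclear spaces with a continuous norm, the same uniqueness statement is independent of ZFC.

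**Key words and phrases:** Second order sufficient conditions; locally convex spaces; dominating norms; two-norm discrepancy; independence results.

## Table of contents

1. Introduction
2. The general results
3. Some auxiliary results concerning perturbations
4. The proofs of Theorems 2.1 and 2.2
5. An example
6. The bornological case
7. The barrelled case
8. Summary of the conditions and their limits
9. References

## 1. Introduction

This paper asks when finitely many derivatives at a point can guarantee that the point solves the problem

$$\text{minimize } f(x)\quad\text{subject to}\quad g(x)\in-K,\quad h(x)=0,\quad x\in X. \tag{P}$$

Throughout, $X$ is a real Hausdorff locally convex space with dual $X^*$. The maps $f,g,h$ take values in Banach spaces $U\ne\{0\}$, $V$, $W$. The cones $C\subset U$ and $K\subset V$ are closed and convex with nonempty interior, and $C$ is pointed.

Let $x_0$ be feasible. A feasible $x$ with $f(x)-f(x_0)\in-C$ is called a *competitor*. The point $x_0$ is *optimal* if all competitors near it satisfy $f(x)=f(x_0)$. It is *strictly optimal* if it is an isolated competitor. We write (MP) for the special case in which $U,V,W$ are Euclidean spaces of finite dimension and $C,K$ are the nonnegative orthants.

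BEN-TAL and ZOWE [1] develop necessary conditions for (P) in topological vector spaces. Their sufficient conditions are more restricted. Theorem 11.1 of [1] needs only pointwise positivity of the second derivative, but assumes $\dim X<\infty$. An example in $l_2$ is given to show that this assumption is essential. Theorem 11.2 of [1], from MAURER–ZOWE [15], assumes uniform positivity in a Banach space.

For sufficient conditions in Banach spaces see also LEVITIN–MILYUTIN–OSMOLOVSKII [13], IOFFE [9], BONNANS–SHAPIRO [3], CHRISTOF–WACHSMUTH [5] and WACHSMUTH [17]. Positivity in a weaker norm, supplemented by estimates of the remainder in that norm, is used in [9], MAURER [14] and CASAS–TRÖLTZSCH [4]. In finite dimensions, the question of when a Taylor polynomial determines local behavior is treated by KUO [12] and BOCHNAK–ŁOJASIEWICZ [2].

Here we give a condition which, for (MP) with $C^3$ data, contains both the pointwise and the uniform test and cannot be weakened on any metrizable $X$. We then determine the metrizable spaces that admit any sufficient condition of finite order, for data of finite smoothness. Finally we examine whether finite dimension is really needed in Theorem 11.1 of [1]. We know of no earlier results of these kinds beyond normed spaces.

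## 2. The general results

Put $F=(f,g,h)$. We call the problem *Lipschitz*, *twice differentiable* or $C^m$ *at* $x_0$ if, for some continuous seminorm $p$, the map $F$ has this property on a $p$-ball about $x_0$ in the seminormed space $(X,p)$. Derivatives are taken in the sense of Fréchet. For normed $X$ these are the usual notions, and continuous polynomials have all of them. The letters $p,q,r$ denote continuous seminorms. A seminorm is *Euclidean* if its square is a quadratic form.

With $K_{g(x_0)}=\operatorname{cl}\operatorname{cone}(K+g(x_0))$, the *critical cone* is

$$D=\{d\in X: f'(x_0)d\in-C,\ \ g'(x_0)d\in-K_{g(x_0)},\ \ h'(x_0)d=0\}.$$

Let $C^+$ and $K^+$ be the dual cones. Let $\Lambda$ be the cone of all $\lambda=(u^*,v^*,w^*)\in C^+\times K^+\times W^*$ with $v^*g(x_0)=0$ and $\lambda F'(x_0)=0$. Put

$$\omega(d)=\sup\{\lambda F''(x_0)(d,d):\lambda\in\Lambda,\ \|\lambda\|\le1\}\ \ge 0.$$

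Theorem 11.1 of [1] says: *if $\dim X<\infty$, the problem is twice differentiable at $x_0$, and*

$$\omega(d)>0\quad\text{for all } d\in D,\ d\neq0, \tag{S$_0$}$$

*then $x_0$ is strictly optimal.* The further equations $u^*f'(x_0)d=v^*g'(x_0)d=0$ listed there hold automatically for $\lambda\in\Lambda$ and $d\in D$.

Our replacement for (S$_0$) is

$$\text{for every } p \text{ there is an } r \text{ with}\quad p(d)^3\le r(d)\,\omega(d)\quad\text{for all } d\in D. \tag{S}$$

For normed $X$, (S) means that $\omega(d)\ge\delta\|d\|^2$ on $D$ for some $\delta>0$. For $\dim X<\infty$ it is equivalent to (S$_0$).

**Theorem 2.1** *Let (MP) be $C^3$ at the feasible point $x_0$.*

*(i) If (S) holds, then $x_0$ is strictly optimal.*

*(ii) If $X$ is metrizable and (S) fails, then there is a problem (MP), $C^3$ at $x_0$ and with the same $F(x_0)$, $F'(x_0)$, $F''(x_0)$, for which $x_0$ is not optimal.*

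A continuous norm $q$ is *dominating* if for every $p$ there is an $r$ with $p^2\le qr$. The existence of such a norm is property (DN) of VOGT [16].

**Theorem 2.2** *Let $X$ be metrizable.*

*(i) If $X$ has a dominating norm, then there are a problem (P) and a feasible point $x_0$ such that $x_0$ is strictly optimal for every problem that is $C^2$ at $x_0$ and has the same cones, the same $F(x_0)$ and the same $F'(x_0)$.*

*(ii) Suppose $X$ has no dominating norm. Let any problem (P) be Lipschitz at a feasible point $x_0$, and let $m\ge2$. Then there are $\ell\in X^*$ and a $C^m$ curve $\gamma:\mathbb R\to U\times V\times W$, with $\gamma(0)=\gamma'(0)=\dots=\gamma^{(m)}(0)=0$, such that $x_0$ is not optimal for the data $F(x)+\gamma(\ell(x-x_0))$.*

We return to (S$_0$) and consider two properties of the space $X$.

**(T)** For every problem (P) on $X$ that is twice differentiable at a feasible $x_0$, condition (S$_0$) implies that $x_0$ is strictly optimal.

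**(T$_0$)** Every continuous real polynomial $f$ of degree at most four with $f'(0)=0$ and $f''(0)(d,d)>0$ for $d\ne0$ has a local minimum at $0$.

Clearly (T) implies (T$_0$). If $X$ has no continuous norm, both properties are vacuous, since some $d\neq 0$ then annihilates the first two derivatives.

Let $\varphi$ be the space of finitely supported real sequences, with the topology in which every seminorm is continuous. Recall that $X$ is *bornological* if every seminorm that is bounded on bounded sets is continuous. Metrizable spaces and their inductive limits are bornological.

**Theorem 2.3** *Let $X$ be bornological with a continuous norm. Then $X$ has (T) if and only if $\dim X<\infty$ or $X$ is isomorphic to $\varphi$. If $X$ has a continuous Euclidean norm, the same holds for (T$_0$).*

The space $X$ is *barrelled* if every pointwise bounded subset of $X^*$ is equicontinuous. For this class we use two set theoretic hypotheses.

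**(♦)** There are sets $A_\alpha\subset\alpha\times\alpha$, $\alpha<\omega_1$, such that for every $A\subset\omega_1\times\omega_1$, each closed unbounded subset of $\omega_1$ contains an $\alpha$ with $A\cap(\alpha\times\alpha)=A_\alpha$.

**(H)** There is a family $\mathcal S$ of $\aleph_1$ countably infinite subsets of $\omega_1$ such that every uncountable subset of $\omega_1$ contains a member of $\mathcal S$. Moreover, given $\aleph_1$ sequences of natural numbers, some sequence exceeds each of them infinitely often.

Each hypothesis is consistent with ZFC if ZFC is consistent. For (♦), which implies the continuum hypothesis, this is due to JENSEN [10]. FUCHINO–SHELAH–SOUKUP [6] prove the consistency of the club principle together with $2^{\aleph_0}>\aleph_1$ and Martin's axiom for countable partial orders. The club principle gives the first half of (H), and the other two statements give the second half.

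**Theorem 2.4** *(i) Assume (H). Let $X$ have (T$_0$) and a continuous norm in which it is separable. Then $\dim X\le\aleph_0$. If $X$ is also barrelled, then $\dim X<\infty$ or $X\cong\varphi$.*

*(ii) Assume (♦). Then there is a barrelled nuclear space of dimension $\aleph_1$ which has a continuous Euclidean norm and property (T).*

A nuclear space is separable in each continuous norm. Hence, if ZFC is consistent, it neither proves nor refutes Theorem 2.3 with "barrelled nuclear" in place of "bornological".

The proofs occupy sections 4, 6 and 7.

## 3. Some auxiliary results concerning perturbations

From now on $x_0=0$ and $f(0)=0$. Put

$$P=C\times K\times\{0\},\qquad \nu(x)=\operatorname{dist}(F(x),-P).$$

The competitors are the zeros of $\nu$. For nonnegative functions, $a=O(b)$ means that $a\le cb$ near $0$ for some $c>0$. Similarly, $a=o(b)$ means that for each $c>0$ this inequality holds on some neighborhood of $0$.

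The first lemma places small bumps along a sequence, a device familiar from the theory of jets [2].

**Lemma 3.1** *Let $\ell\in X^*$, $x_n\to0$ and $t_n=\ell(x_n)\ne0$.*

*(i) If $\nu(x_n)/|t_n|^m\to0$, then there is a $C^m$ curve $\gamma$, vanishing at $0$ with its derivatives up to order $m$, such that $0$ is not optimal for $F+\gamma\circ\ell$.*

*(ii) If $U,V,W$ have finite dimension and $\nu(x_n)/|t_n|^m$ is bounded, the same holds with vanishing derivatives up to order $m-1$.*

**Proof:** After passing to a subsequence and possibly changing the sign of $\ell$, we have $0<t_{n+1}<t_n/4$. Fix $u\in C\setminus\{0\}$. Choose $y_n\in-P$ with $\|y_n-F(x_n)\|\le\nu(x_n)+t_n^{m+1}$, and put

$$z_n=y_n-F(x_n)-t_n^{m+1}(u,0,0).$$

In case (i), $z_n/t_n^m$ tends to $z=0$. In case (ii) it tends to some $z$ along a further subsequence.

Take a smooth function $\chi$ supported in $(\frac12,2)$ with $\chi(1)=1$, and set

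$$\gamma(t)=t^mz+\sum_n\chi(t/t_n)\,(z_n-t_n^mz).$$

The terms of the series have disjoint supports. For $j\le m$, its $j$-th derivative is $o(|t|^{m-j})$ as $t\to0$, $t\neq0$. So $\gamma$ is $C^m$ and has the required derivatives at $0$.

Finally, $F(x_n)+\gamma(t_n)=y_n-t_n^{m+1}(u,0,0)$. Thus $x_n$ is feasible for the new problem, with objective value in $-C\setminus\{0\}$. qed

**Lemma 3.2** *Let $X$ be metrizable. If $|\ell|^m=O(\nu)$ for every $\ell\in X^*$, then $p^m=O(\nu)$ for every $p$.*

**Proof:** Let $(O_n)$ be a base of neighborhoods of $0$. The Banach space of $p$-bounded linear functionals is the union of the closed, convex, symmetric sets

$$\{\ell:\ |\ell(x)|\le n\,\nu(x)^{1/m}\ \text{ for all } x\in O_n\}.$$

By Baire's theorem one of them contains a ball about $0$, say of radius $\varepsilon$. The Hahn–Banach theorem then gives $\varepsilon p\le n\nu^{1/m}$ on $O_n$. qed

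Next we introduce a test problem. Let $q$ be a continuous norm, $X_q$ the completion of $(X,q)$, and $\ell\in X^*$. Give $V=\mathbb R\times X_q$ the norm $|t|+q(y)$ and the cone $K=\{(t,y):q(y)\le t\}$. With $f(x)=-\ell(x)^2$ and $g(x)=-(\ell(x)^2,x)$, problem (P) reads

$$\text{minimize } -\ell(x)^2\quad\text{subject to}\quad q(x)\le\ell(x)^2. \tag{3.1}$$

**Lemma 3.3** *Let $q$ be a continuous norm.*

*(i) If $X$ has (T), then for every $\ell\in X^*$ there is an $r$ with $\ell^2\le qr$.*

*(ii) If $X$ has (T$_0$) and $q$ is Euclidean, then for every Euclidean $p$, in particular for $p=|\ell|$, there is an $r$ with $p^2\le qr$.*

**Proof:** (i) Problem (3.1) has $D=\{0\}$ at the origin, so (S$_0$) holds. Every feasible point is a competitor. By (T), there is an $r\ge q$ such that $\ell(x)^2\le q(x)$ whenever $r(x)\le1$. Apply this to $x/r(x)$.

(ii) Apply (T$_0$) to $f=q^2-p^4$ and rescale in the same way. qed

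## 4. The proofs of Theorems 2.1 and 2.2

**Proof of Theorem 2.1.** Inactive inequalities play no part, so we may assume $F(0)=0$. Put

$$A=F'(0),\qquad Q(x,y)=\tfrac12F''(0)(x,y),\qquad Q(x)=Q(x,x).$$

Then $D=A^{-1}(-P)$. The cone $M=AX+P$ is polyhedral, and its dual cone is $\Lambda$. Therefore

$$\omega(d)=2\operatorname{dist}(-Q(d),M). \tag{4.1}$$

Choose a finite dimensional subspace $Z\subset X$ with $AZ=AX$, and a norm $|\cdot|$ on $Z$. By HOFFMAN's lemma [8] there is a $\kappa$ such that, for all $y\in M$ and $z_0\in Z$, some $z\in Z$ satisfies

$$Az\in y-P,\qquad |z-z_0|\le\kappa\operatorname{dist}(Az_0,\,y-P). \tag{4.2}$$

Below, $p$ is any seminorm large enough that $Q$ is $p$-bounded and $F(x)=Ax+Q(x)+O(p(x)^3)$. It suffices to consider such $p$ in (S).

(i) Let $x$ be a competitor near $0$. Then $\operatorname{dist}(Ax,-P)=O(p(x)^2)$. Apply (4.2) with $y=0$ and $Az_0=Ax$, and put $d=x+z-z_0$. We get

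$$d\in D,\qquad d-x\in Z,\qquad |d-x|=O(p(x)^2).$$

For $\lambda\in\Lambda$ we have $\lambda F(x)\le0$ and $\lambda A=0$. Also $Q(d)=Q(x)+O(p(x)^3)$. Hence $\omega(d)\le c\,p(x)^3$ for a constant $c$. For $x$ near $0$, (S) now gives

$$\tfrac18p(x)^3\le p(d)^3\le c\,r(d)\,p(x)^3.$$

Since $r(d)\to0$ as $x\to0$, all competitors in some neighborhood of $0$ satisfy $p(x)=0$. For these we have $d=x$ and $\omega(x)=0$. By (S) every continuous seminorm vanishes at $x$, so $x=0$.

(ii) Suppose $0$ is optimal for all $C^3$ problems with the given derivatives. We derive (S). We may replace $F$ by $A+Q$, and we form $\nu$ for this map. Since $X$ is metrizable, Lemma 3.1(ii) with $m=3$, followed by Lemma 3.2, gives

$$|\ell|^3=o(\nu)\quad\text{for every }\ell\in X^*,\qquad p^3=O(\nu). \tag{4.3}$$

Let $d\in D$ be near $0$, and let $y$ be the point of $M$ nearest to $-Q(d)$. Then $\|y\|\le\|Q(d)\|$. By (4.2) with $z_0=0$, there is a $z\in Z$ with $Az\in y-P$ and $|z|=O(p(d)^2)$.

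Put $x=d+z$. Then $x\to0$ as $d\to0$, and $p(d)\le2p(x)$ for $d$ near $0$. We have

$$F(x)=(Ad+Az-y)+(y+Q(d))+(2Q(x,z)-Q(z)).$$

The first bracket lies in $-P$. The second has norm $\omega(d)/2$ by (4.1).

Since $Z$ and the range space have finite dimension, there are finitely many $\ell_j\in X^*$ with $\|Q(x,z)\|\le|z|\sum_j|\ell_j(x)|$ on $X\times Z$. So the norm of the third bracket is

$$O\Big(p(x)^2\sum_j|\ell_j(x)|+p(x)^4\Big),$$

which is $o(\nu(x))$ by (4.3). It follows that $\nu(x)\le\omega(d)$ for $d$ near $0$.

Using (4.3) again, we find $c$ and $r\ge p$ such that $p(d)^3\le c\,\omega(d)$ for all $d\in D$ with $r(d)\le1$. By homogeneity, $p^3\le c\,r\,\omega$ on $D$. qed

**Corollary 4.1** *Let (MP) be $C^3$ at the feasible point $x_0$. If $\omega\ge q^2$ on $D$ for a dominating norm $q$, then $x_0$ is strictly optimal.*

**Proof:** Given $p\ge q$, choose $r,r'$ with $p^2\le qr$ and $r^2\le qr'$. Then $p^4\le q^3r'\le pq^2r'$, which gives (S). qed

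In contrast with the usual two-norm conditions, nothing is assumed here about the remainder in the norm $q$.

**Proof of Theorem 2.2.** (i) Take (3.1) with $\ell=0$ and $q$ dominating. In any $C^2$ problem with the same first order data, $g(x)=-(0,x)+O(p(x)^2)$ for some $p$. A feasible $x$ near $0$ therefore satisfies

$$q(x)=\operatorname{dist}((0,x),K)\le c\,p(x)^2\le c\,q(x)r(x).$$

This forces $x=0$ once $c\,r(x)<1$.

(ii) Suppose that no such $\ell$ and $\gamma$ exist. Lemma 3.1(i) gives $|\ell|^m=O(\nu)$ for every $\ell$. Since $F$ is Lipschitz and $\nu(0)=0$, we have $\nu=O(q)$ for some seminorm $q$. By Lemma 3.2, $p^m=O(q)$ for every $p$.

Put $\theta=1/m$. By homogeneity, for every $p$ there is an $r$ with

$$p\le q^{\theta}r^{1-\theta}.$$

In particular $q$ is a norm. Apply the same inequality to $r$, and repeat. After $j$ steps we obtain $p\le q^{1-\tau}r^\tau$ with $\tau=(1-\theta)^j$ and a new $r\ge q$. Once $\tau\le\frac12$, this gives $p^2\le qr$. So $q$ is dominating, a contradiction. qed

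## 5. An example

For $1<R\le\infty$ let $X_R$ be the space of real power series $x=\sum x_n\zeta^n$ that converge for $|\zeta|<R$. Its topology is given by the norms

$$|x|_\sigma=\Big(\sum\sigma^{2n}x_n^2\Big)^{1/2},\qquad 0<\sigma<R.$$

Consider unconstrained problems with $f(x)=|x|_1^2$ plus terms of higher order. For which $R$ must the origin be optimal?

Let $R=\infty$. The Cauchy–Schwarz inequality gives $|x|_\sigma^2\le|x|_1|x|_{\sigma^2}$, so $|\cdot|_1$ is dominating. By Corollary 4.1, the origin is strictly optimal for every such $f$ of class $C^3$.

The class $C^2$ does not suffice. Let $\ell(x)=\sum2^nx_n$. Along the null sequence $\zeta^n/n!$ we have $|x|_1^2=4^{-n}\ell(x)^2$, and Lemma 3.1(i) applies with $m=2$.

Now let $R<\infty$. Choose $R^{1/3}<\sigma<R$ and put

$$f(x)=|x|_1^2-\Big(\sum\sigma^nx_n\Big)^3.$$

The points $2\sigma^{-3n}\zeta^n$ tend to $0$ in $X_R$, and $f$ takes the values $-4\sigma^{-6n}$ there.

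No other choice of derivatives helps. If $q\le c|\cdot|_a$ with $a<R$, choose $\sigma<R$ with $\sigma^2>aR$. The monomials show that $|\cdot|_\sigma^2\le qr$ fails for every $r$. Thus $X_R$ has no dominating norm, and Theorem 2.2(ii) applies to every Lipschitz problem on it.

## 6. The bornological case

KAKUTANI and KLEE [11] showed that the topology determined by the finite dimensional subspaces is a vector topology exactly when the dimension is countable. We need a version of the positive half of their result that survives completion.

**Lemma 6.1** *Let $b_1,b_2,\dots$ be linearly independent in a Banach space $E$, and put $E_n=\operatorname{span}(b_1,\dots,b_n)$. Let $N\subset E$ be closed, and suppose $0$ is not an accumulation point of any $N\cap E_n$. Then there are $\delta_n>0$, below any prescribed positive sequence, such that $\sum\delta_n\|b_n\|<\infty$ and*

$$N\cap\Big\{\sum s_nb_n:|s_n|\le\delta_n\Big\}\subset\{0\}.$$

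**Proof:** We choose the $\delta_n$ inductively so that the compact box $\Gamma_n=\{\sum_{j\le n}s_jb_j:|s_j|\le\delta_j\}$ misses $N\setminus\{0\}$. Start with $\Gamma_0=\{0\}$. The set $(N\cap E_n)\setminus\{0\}$ is closed and misses $\Gamma_{n-1}$, so every sufficiently small $\delta_n$ will do.

Let $\eta_n\in(0,1]$ be a lower bound for the distance from $N$ to $\{x\in\Gamma_n:\|x\|\ge1/n\}$. In the induction we also require

$$\delta_n\|b_n\|\le2^{-n}\min(1,\eta_1,\dots,\eta_{n-1}).$$

Let $x=\sum s_jb_j\ne0$ with $|s_j|\le\delta_j$. For large $n$ its $n$-th partial sum has norm at least $1/n$ and differs from $x$ by less than $\eta_n$. Hence $x\notin N$. qed

The lemma is applied as follows. Let a twice differentiable problem satisfy (S$_0$). Let $p$ be a continuous norm such that $F$ is $p$-continuous on $\{p\le1\}$. The set

$$N_0=\{x\in X: p(x)\le1,\ F(x)\in-P\} \tag{6.1}$$

is $p$-closed, so its closure $N$ in the completion $X_p$ meets $X$ exactly in $N_0$. Condition (S$_0$) passes to subspaces. Therefore Theorem 11.1 of [1] gives:

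$$0\text{ is isolated in }N\cap E\text{ for every finite dimensional subspace }E\subset X. \tag{6.2}$$

**Proof of Theorem 2.3.** *Sufficiency.* Finite dimensional spaces have (T) by [1]. For $\varphi$, apply Lemma 6.1 to the unit vectors, using (6.2). The box $\{|x_n|\le\delta_n\}$ is a neighborhood of $0$ in $\varphi$ and meets $N_0$ only at $0$.

*Necessity.* Let $p$ be a continuous norm, taken Euclidean in the case of (T$_0$). The norms $q$ constructed below are then Euclidean too. In both cases Lemma 3.3 provides, for each such $q$ and each $\ell\in X^*$, an $r$ with

$$\ell^2\le qr. \tag{6.3}$$

First we show that bounded sets span finite dimensional subspaces. Otherwise some bounded absolutely convex set $B$ contains a linearly independent sequence $(b_n)$. Let $E$ be its closed span in $X_p$.

By Markushevich's theorem (see [7, Chapter 1]), there is a biorthogonal system $(e_n,e_n^*)$ such that $\operatorname{span}(e_n)=\operatorname{span}(b_n)$ and the $e_n^*\in E^*$ separate the points of $E$. Normalize it so that $\|e_n^*\|=1$, and extend the $e_n^*$ to $X_p$ with the same norm. Choose $t_n\in(0,1]$ with $nt_ne_n\in B$, so that $t_ne_n\to0$ in $X$. Define

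$$\ell=\sum2^{-n}e_n^*,\qquad q(x)^2=\operatorname{dist}_p(x,E)^2+\sum\big(4^{-n}t_ne_n^*(x)\big)^2.$$

Then $q$ is a continuous norm, and $q(t_ne_n)=4^{-n}t_n^2=\ell(t_ne_n)^2$. By (6.3), $r(t_ne_n)\ge1$ for all $n$, a contradiction.

Since $X$ is bornological, it follows that every seminorm on $X$ is continuous. It remains to exclude uncountable dimension.

Suppose a Hamel basis contains a family $(e_a)_{a\in I}$, indexed by an uncountable set $I\subset\{0,1\}^{\mathbb N}$. For a finite binary word $w$, let $x(w)$ be the sum of the coordinates $x_a$ over all $a\in I$ beginning with $w$. Define $q(x)^2$ as

$$\sum_w10^{-2|w|}x(w)^2$$

plus the sum of the squares of the coordinates outside $I$. This is a Euclidean norm, because long words separate the elements of a finite subset of $I$. Put $\ell(e_a)=\sum_n a_n3^{-n}$, and let $\ell$ vanish on the other basis vectors.

If $a$ and $b$ first differ at place $n$, then

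$$|\ell(e_a-e_b)|\ge\tfrac12\,3^{-n},\qquad q(e_a-e_b)\le2\cdot10^{-n}.$$

Let $r$ satisfy (6.3). Since $I$ is uncountable, there is a $c$ with $r(e_a)\le c$ for infinitely many $a$. Among these there are pairs with $n$ arbitrarily large. For such a pair (6.3) gives $9^{-n}\le16c\,10^{-n}$, which is false for large $n$. qed

**Remark.** For (T$_0$) the bornological assumption cannot simply be dropped. Let $X$ be the space of finitely supported functions on an uncountable set, with the topology given by all weighted $l_2$-norms. Let $q$ be a continuous Euclidean norm and $p$ a weighted $l_2$-norm.

Each row of the Gram matrix of $q$ has countable support. So $X$ splits into $q$-orthogonal coordinate subspaces $X_j$, each finite dimensional or isomorphic to $\varphi$. By Theorem 2.3 and Lemma 3.3, $p^2\le qr_j$ on $X_j$ for some weighted $l_2$-norm $r_j$. The Cauchy–Schwarz inequality gives $p^2\le qr$ on $X$, where $r$ is the $l_2$-sum of the $r_j$. Thus $q$ is dominating, and $X$ has (T$_0$) by Corollary 4.1.

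## 7. The barrelled case

**Proof of Theorem 2.4(i).** A separable normed space has a sequence of functionals of norm at most $2^{-n}$ that separates its points. So we may regard $X$ as continuously embedded in $l_2$. Let $p$ be the norm of $l_2$.

Suppose $(e_\alpha)_{\alpha<\omega_1}$ is linearly independent in $X$. For $S\in\mathcal S$ and $n\ge1$, choose a nonzero vector $y_{S,n}$ in the absolutely convex hull of $\{e_\alpha:\alpha\in S\}$ whose first $n$ coordinates vanish. This is possible because $S$ is infinite.

By the second half of (H), there is a decreasing sequence $s_n\in(0,1]$ such that, for every $S\in\mathcal S$,

$$ns_n<p(y_{S,n})\quad\text{for infinitely many }n. \tag{7.1}$$

Put $q(x)^2=\sum s_n^2x_n^2$. Then $q(y_{S,n})\le s_np(y_{S,n})$, and Lemma 3.3(ii) gives an $r$ with $p^2\le qr$.

For some $c$ the set $\{\alpha:r(e_\alpha)\le c\}$ is uncountable, so it contains some $S\in\mathcal S$. For this $S$ we have $r(y_{S,n})\le c$, and hence $p(y_{S,n})\le cs_n$ for all $n$. This contradicts (7.1). So $\dim X\le\aleph_0$.

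Now let $X$ be barrelled of dimension $\aleph_0$. The Gram–Schmidt process gives a $p$-orthonormal Hamel basis $(b_n)$, with continuous coordinate functionals $b_n^*$. For any $\delta_n>0$, the family $(b_n^*/\delta_n)$ is pointwise bounded, hence equicontinuous. So every box $\{|b_n^*(x)|\le\delta_n\text{ for all }n\}$ is a neighborhood of $0$. Every seminorm is bounded on some such box, and therefore $X\cong\varphi$. qed

**Proof of Theorem 2.4(ii).** We build the space in $\omega_1$ steps. Each step adds vectors and a new norm, and the new norm excludes one possible set of competitors.

By the continuum hypothesis, there is a list $(\beta_\alpha,D_\alpha)_{\alpha<\omega_1}$ of all pairs consisting of a countable ordinal and a countable subset of $l_2$, with each pair occurring uncountably often.

*Construction.* Let $H_0=l_2$, and let $X_0$ be the span of its unit vectors. For $0<\alpha<\omega_1$ we construct a space $X_\alpha$ of dimension $\aleph_0$ and a separable Hilbert space $H_\alpha$ such that

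$$X_\beta\subsetneq X_\alpha\subset H_\alpha\subset H_\beta\quad\text{for }\beta<\alpha, \tag{7.2}$$

where the last inclusion is a Hilbert–Schmidt operator. Write $r_\alpha$ for the norm of $H_\alpha$. As soon as $H_\beta$ is defined, we fix an enumeration $H_\beta^*=\{\ell_{\beta,\xi}:\xi<\omega_1\}$.

At stage $\alpha$, put $G_\alpha=\bigcap_{\beta<\alpha}H_\beta$. With the norms $r_\beta$, $\beta<\alpha$, this is a Fréchet space, and it contains all earlier $X_\beta$. By Baire's theorem its dimension is uncountable. Let $X_\alpha$ be spanned by

- the earlier spaces $X_\beta$,
- one vector of $G_\alpha$ outside their union, and
- one vector of $G_\alpha$ at which $\Phi_\alpha=\{\ell_{\beta,\xi}:(\beta,\xi)\in A_\alpha\}$ is unbounded, if such a vector exists.

Take a Hamel basis $(b_n)$ of $X_\alpha$ that is orthonormal in $H_0$. Since $\alpha$ is countable, we can choose $\delta_n>0$ with

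$$\sum_n\delta_nr_\beta(b_n)<\infty\quad\text{for all }\beta<\alpha. \tag{7.3}$$

Call the stage *active* if $\beta_\alpha<\alpha$, $D_\alpha\subset H_{\beta_\alpha}$, and the closure $N_\alpha$ of $D_\alpha$ in $H_{\beta_\alpha}$ satisfies the hypothesis of Lemma 6.1 for $(b_n)$. At an active stage we choose the $\delta_n$ so that the conclusion of that lemma holds as well. Now set

$$H_\alpha=\Big\{\sum t_n\delta_nb_n:t\in l_2\Big\},\qquad r_\alpha\Big(\sum t_n\delta_nb_n\Big)=\|t\|_2.$$

Orthonormality makes $r_\alpha$ well defined, and (7.3) gives the Hilbert–Schmidt inclusions in (7.2). At an active stage, the unit ball of $H_\alpha$ contains no nonzero point of $N_\alpha$.

Let $X=\bigcup X_\alpha$. By (7.2), $X$ lies in every $H_\alpha$, and we give it the topology of all the norms $r_\alpha$. It has dimension $\aleph_1$. Each continuous seminorm is bounded by a multiple of a single $r_\beta$. The Hilbert–Schmidt inclusions $H_{\beta+1}\subset H_\beta$ show that $X$ is nuclear.

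*Property (T).* Let a twice differentiable problem satisfy (S$_0$). Form the set $N_0$ of (6.1), with $p$ a multiple of some $r_\beta$. Choose $\alpha>\beta$ such that $\beta_\alpha=\beta$ and $D_\alpha$ is an $r_\beta$-dense subset of $N_0$. By (6.2), stage $\alpha$ is active. Hence the neighborhood $\{p\le1,\ r_\alpha\le1\}$ contains no competitor other than $0$.

*Barrelledness.* Suppose $\Phi\subset X^*$ is pointwise bounded but not equicontinuous. Every element of $X^*$ is the restriction of some $\ell_{\beta,\xi}$. Put

$$A=\{(\beta,\xi):\ell_{\beta,\xi}|_X\in\Phi\}.$$

For each $\beta<\omega_1$ and $n\ge1$, choose a pair in $A$ whose functional is not bounded by $nr_\beta$ on $X$. Consider the ordinals $\alpha>0$ for which the pairs chosen for all $\beta<\alpha$ and all $n$ lie in $\alpha\times\alpha$. They form a closed unbounded set. By (♦), one of them satisfies $A_\alpha=A\cap(\alpha\times\alpha)$.

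For this $\alpha$, the family $\Phi_\alpha$ is not equicontinuous on the Fréchet space $G_\alpha\supset X$. By the Banach–Steinhaus theorem it is unbounded at some point of $G_\alpha$, and the construction placed such a point in $X$. But the members of $\Phi_\alpha$ restrict to members of $\Phi$. This contradicts the pointwise boundedness of $\Phi$. qed

## 8. Summary of the conditions and their limits

| Setting | Statement | Source |
|---|---|---|
| $X$ locally convex, (MP) of class $C^3$ | (S) implies strict optimality | Theorem 2.1(i) |
| $X$ metrizable, (MP) of class $C^3$ | No weaker condition on the first two derivatives implies optimality | Theorem 2.1(ii) |
| $X$ metrizable, (P) with data of finite smoothness | A sufficient condition of finite order exists exactly when $X$ has a dominating norm | Theorem 2.2 |
| $X$ bornological with a continuous norm | (T) holds exactly when $\dim X<\infty$ or $X\cong\varphi$ | Theorem 2.3 |
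| $X$ barrelled and nuclear with a continuous norm | The preceding statement is true under (H) and false under (♦) | Theorem 2.4 |

We have not determined the exact multiplier condition for general cones, nor classified the spaces of countable dimension with (T) that are not barrelled.
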